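# A DECIDABLE QUERY LANGUAGE FOR LEARNING ALL RECURSIVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper concerns the source of the power of learning by asking questions. In the recursion theoretic form of Angluin's model [2], due to Gasarch/Smith [13], a machine asks first order questions about an unknown recursive function and has to converge to a program for it. With plus and times a single machine learns all recursive functions. The reason is that this language lets the machine consult the halting problem.

For decidable languages, the known answers to the same learning problem are negative. Gasarch/Pleszkoch/Solovay [12] proved that questions with plus and less do not suffice to learn all recursive functions. Gasarch/Hird [9] extended this to further languages by reductions to the monadic theory of successor. Separations for teams and anomalies are found in [10, 11], and Stephan [20] treats the combination of queries and oracles. Kinber/Zeugmann [14] showed that one block of quantifiers with plus and less cannot always remove even a single anomaly. They attribute this to the inability of the language to pose undecidable questions, and they ask whether further alternations would help.

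All this suggests that decidability itself is the obstacle. We show that it is not. *There is a query language with a decidable theory in which one machine learns every recursive function.* The language has one binary relation symbol, and a fixed number of quantifier blocks suffices. In particular, a decidable language may correct all anomalies and replace every team. As far as we know, no such language has been found before.

Our structure is a nonstandard model of the monadic theory of finite linear orders. This theory and its profinite lengths have been studied by Linkhorn [16]. We choose the lengths so that every undefinable relation betrays itself by a failure of comprehension. This plays a role similar to Muchnik's criterion for Presburger definability [17]. We also arrange that no algorithm can point to an infinite part of the order at every scale, using an effectively closed set of positive measure (cf. Kučera [15]). From the two properties the learner extracts a dominating function, by an argument related to Arslanov's completeness criterion [3]. Learning from such a function is standard (cf. Adleman/Blum [1]).

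Structures whose decidability is destroyed by every proper expansion were asked for by Elgot/Rabin [8] (cf. [4, 19]). For our purpose undecidability of the expansions would not be enough. The machine needs a dominating function, and it has to obtain it uniformly, without knowing a program for its target.

## 2. BASIC DEFINITIONS AND NOTATIONS

For recursion theory we refer to Rogers [18]. By $\mathcal R$ we denote the class of total recursive functions. We fix a Gödel numbering $\varphi$ with step counting functions $\Phi$, and $K$ is the halting problem. Binary strings and pairs are effectively identified with numbers. For $EX^a$ and $BC$ see [6].

A *query* is a first order sentence built from equality, numerals, a symbol $\mathfrak F$ for the unknown function, and the symbols of a language $L$. The latter have a fixed interpretation on $\mathbb N$. We call $L$ *decidable* if the set of true queries not containing $\mathfrak F$ is recursive. Note that numerals are allowed in them. By $Th(f)$ we denote the set of queries that are true when $\mathfrak F$ means $f$.

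**Definition 1** A *query inference machine* (abbr. QIM) is an algorithm that poses queries, receives their truth values, and outputs programs. It *identifies* $f$ if, given the answers from $Th(f)$, its outputs converge to a program for $f$. The collection of classes identified by some QIM is $QEX[L]$. We write $Q_dEX[L]$ if all queries are in prenex form with at most $d$ blocks of quantifiers.

Thus a QIM may run any algorithm with oracle $Th(f)$, asking dummy questions while it computes. In particular, it can find every value of $f$.

Throughout, *definable* means first order definable with parameters. For subsets $X,Y$ of a linear order we write $X\prec Y$ if some point of $X$ is smaller than some point of $Y$. Points are identified with singletons. For a finite linear order $F$, let $\mathfrak P(F)$ be the set of all subsets of $F$ with the relations $\subseteq$ and $\prec$. An $n$-tuple of subsets is regarded as a word over $\{0,1\}^n$. We use the following theorem of Büchi, Elgot and Trakhtenbrot (cf. [5, 7]).

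*From a formula $\psi(X_1,\dots,X_n)$ one can compute a homomorphism $h$ from the words over $\{0,1\}^n$ into a finite monoid $H$, and a set $H_0\subseteq H$, such that $\mathfrak P(F)\models\psi(u)$ iff $h(u)\in H_0$, for every finite $F$ and every $u$.*

## 3. RESULTS

Our main theorem is the following.

**Theorem 1** There are a recursive relation $E\subseteq\mathbb N^2$ and a number $d$ such that the language $[E]$ is decidable and $\mathcal R\in Q_dEX[E]$.

The proof also shows where the power of the questions comes from.

**Theorem 2** For the same $E$ and every $f\in\mathcal R$, either $f$ is definable in $(\mathbb N,E)$ or $K\le_T Th(f)$.

We first build the structure (Lemmas 3 to 5). Then we study its expansions (Lemmas 6 to 9), and finally we construct the machine (Lemmas 10 and 11).

If $\varphi_k(k)$ is defined and is a binary string of length $k+2$, call this string $\sigma_k$. A string $\tau$ is *dead* if it has a prefix $\sigma_k$, possibly $\tau$ itself, with $\Phi_k(k)\le|\tau|$. Otherwise it is *live*. This is decidable, and extensions of dead strings are dead. Since $\sum_k2^{-k-2}=1/2$, there are live strings of every length.

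A *leaf* is a dead string whose proper prefixes are live. Every recursive infinite binary sequence has a leaf as a prefix: consider a program $k$ that outputs, on input $y$, the first $y+2$ bits of the sequence. Let $N_s$ consist of the leaves of length at most $s$ and the live strings of length $s$. Then $N_{s+1}$ arises from $N_s$ by replacing each live $\tau$ with $\tau0$ and $\tau1$.

To every $\tau\in\bigcup_sN_s$ we assign a *block*, that is, a linear order of some finite length $\ell(\tau)$. Let $I_s$ be the concatenation of the blocks of $N_s$ in lexicographic order, and put $\mu_s=(s|I_s|+1)!$. The empty string gets length 1. Given $I_s$, we choose the lengths of the new blocks effectively, one after another, so that

(1) $\ell(\tau0)+\ell(\tau1)\equiv\ell(\tau)\pmod{\mu_s}$ for every live $\tau\in N_s$;

(2) each new length exceeds $s+1$ times the sum of all lengths chosen before it.

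Then $\ell(\tau)>|\tau|$ and $\mu_s>s|I_s|$. Moreover $s!$ divides $\mu_s$, and $\mu_s$ divides $\mu_{s+1}$.

Let $I$ be the concatenation of the blocks of all leaves in lexicographic order. It is infinite. For $\tau\in N_m$, the *piece* $I(\tau)$ consists of the blocks of the leaves extending $\tau$. We say that it has *level* $m$. For $s\ge m$ we define $I_s(\tau)\subseteq I_s$ in the same way.

The pieces of level $m$ partition $I$. Each has a first and a last point, as one sees from the sequences $\tau0^\infty$ and $\tau1^\infty$. Hence $I$ is a discrete order with endpoints. By an *interval* we always mean a closed one. If $I(\tau)$ is finite, then $I_s(\tau)=I(\tau)$ for almost all $s$. If it is infinite, then $\tau$ has live extensions of every length $s\ge m$.

**Lemma 3** If $\varphi_k(k)=\tau\in N_{k+2}$, then $I(\tau)$ is finite.

Proof. Either $\tau$ is a leaf, or $\tau=\sigma_k$. In the second case all sufficiently long extensions of $\tau$ are dead. q.e.d.

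Let $i\in I\cap I_s$. By (1), the number of predecessors of $i$ changes by a multiple of $\mu_s$ on passing from $I_s$ to $I_{s+1}$. So its remainder modulo $q$ is constant for $s\ge q$. We call it the *residue* of $i$ modulo $q$. Neighbouring points have consecutive residues, and so an infinite piece contains points of all residues.

**Definition 2** A set $X\subseteq I$ is *coded* if there are $m$ and $q\ge1$ such that, for every live $\tau\in N_m$, membership of $i\in I(\tau)$ in $X$ depends only on the residue of $i$ modulo $q$. The structure $\mathfrak A$ consists of the coded sets with the relations $\subseteq$ and $\prec$.

The coded sets form a Boolean algebra containing all intervals. A coded set $X$ has a finite *description*. It lists the level $m$, the period $q$, the points of $X$ in the leaves of $N_m$, and a set of residues for each live $\tau\in N_m$.

For $s\ge\max(m,q)$ the same description defines a set $X^s\subseteq I_s$, where residues are read off from the number of predecessors in $I_s$. It agrees with $X$ on $I\cap I_s$. Two descriptions of $X$ give the same $X^s$ for almost all $s$. Indeed, after passing to a common level and period, they must list the same residues for each infinite piece.

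**Lemma 4**

(a) $\mathfrak A\models\psi(\bar X)$ iff $\mathfrak P(I_s)\models\psi(\bar X^s)$ for almost all $s$. This is decidable from $\psi$ and descriptions of $\bar X$.

(b) If all members of an $\mathfrak A$-definable family of coded sets are finite, then their sizes are bounded.

Proof. Let $\bar X$ be described with level $m$ and period $q$.

We first show that the truth value of $\psi(\bar X^s)$ is constant from a computable stage on. Take $h$ and $H$ for $\psi$, and $e\ge1$ such that all $e$-th powers in $H$ are idempotent. Let $s\ge\max(m,qe)$. On a live block the word $\bar X^s$ is periodic and begins with some $y^e$, where $|y|=q$. Passing to $s+1$ lengthens this periodic word by a multiple of $\mu_s$, hence of $qe$, and preserves its starting residue. Thus a power of $y^e$ is put in front of it, which does not change its image under $h$. So $h(\bar X^s)=h(\bar X^{s+1})$.

We prove by induction on $\psi$ that this limit value is the truth value in $\mathfrak A$. Atomic formulas are checked piece by piece: a finite piece eventually coincides with $I_s(\tau)$, and on an infinite piece only the sets of residues matter. Connectives cause no difficulty, and a witness $Y$ in $\mathfrak A$ gives witnesses $Y^s$. It remains to assume that $\exists Y\chi(\bar X^s,Y)$ holds for almost all $s$, and to find a coded witness.

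Now take $h$ and $H$ for $\chi$. A *state* is a triple $(\tau,r,a)$, where $\tau\in N_m$ has an infinite piece, $r$ is a residue modulo $q$, and $a\in H$. A *loop* at this state is a nonempty word $y$ over the alphabet of $(\bar X,Y)$ with the following properties: $q$ divides $|y|$, the $\bar X$-tracks of $y$ follow the periodic pattern of $\tau$ from residue $r$ on, and $a\,h(y)=a$. For each state that has a loop, fix one. If possible, choose it with a 1 on the $Y$-track.

Take $s$ so large that

- the lengths of the fixed loops divide $\mu_s$;
- $I_s(\tau)=I(\tau)$ for the finite pieces of level $m$;
- $|I_s(\tau)|>q|H|$ for the infinite ones.

Read a witnessing word $(\bar X^s,Y_0)$ from left to right, recording the length modulo $q$ and the $h$-image of the prefix read so far. For each infinite piece, some state repeats within $I_s(\tau)$. Split the word on $I_s(\tau)$ as $xz$ at an occurrence of this state, and let $y$ be its fixed loop.

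Define $Y$ on the first $|x|$ points of $I(\tau)$ by $x$, on the last $|z|$ points by $z$, and in between periodically by $y$. On finite pieces copy $Y_0$. Then $Y$ is coded. For $t\ge s$ the number $|I_t(\tau)|-|I_s(\tau)|$ is a multiple of $|y|$. So for large $t$ the word $(\bar X^t,Y^t)$ has the form $xy^pz$ on $I_t(\tau)$. Therefore $h(\bar X^t,Y^t)=h(\bar X^s,Y_0)$, and by induction $\mathfrak A\models\chi(\bar X,Y)$. This proves (a).

For (b), let $\chi(\bar X,Y)$ have arbitrarily large finite solutions. One of them, say $Z$, has more than $q|H|$ points in some infinite piece $I(\tau)$ of level $m$. Run the above construction with $Y_0=Z^s$ for large $s$. Two points of $Z^s\cap I_s(\tau)$ are preceded by the same state. Hence the fixed loop at this state has a 1 on the $Y$-track. Using this state for $\tau$, we obtain an infinite solution. q.e.d.

A *word on* a coded set $W$ is an $n$-tuple of coded subsets of $W$, for some fixed $n$. A pair of words is again a word. For words $u,v$ on disjoint sets, $uv$ is their union.

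Let $U$ be a set of words on $W$, and let $j\in I$. Two words $u,u'$ on $W_{\le j}$ are *$j$-equivalent* if $uv\in U\Leftrightarrow u'v\in U$ for all words $v$ on $W_{>j}$. The *width* of $U$ is the supremum, over all $j$, of the number of equivalence classes.

By Lemma 4, a sentence true in all $\mathfrak P(F)$ with $F$ finite and nonempty is true in $\mathfrak A$. This gives the following facts. In the last one the bound is the size of the monoid.

(3) Every $\mathfrak A$-definable subset of $I$ is coded. Every nonempty coded set has a first and a last point.

(4) Every nonempty $\mathfrak A$-definable set of words has a lexicographically least member.

(5) Every $\mathfrak A$-definable set of words has finite width.

For a set $U$ of words, let $\Delta(U)$ be the set of points at which two members of $U$ differ for the first time. Distinct members of $U$ differ on $\Delta(U)$. Consequently,

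(6) $U$ is finite iff $\Delta(U)$ is finite, and then $|U|\le2^{n|\Delta(U)|}$.

For each $r\ge1$ there is a formula that expresses $|X|\equiv|Y|\pmod r$ in all $\mathfrak P(F)$. Condition (2) ensures that these congruences cannot all hold by accident.

**Lemma 5** Suppose that $\mathfrak A$ satisfies $|X|\equiv|Y|\pmod r$ for every $r$. Then $|X^s|=|Y^s|$ for almost all $s$. Moreover, there is a $D$ such that, for almost all $s$ and every interval $P$ of $I_s$, the numbers $|X^s\cap P|$ and $|Y^s\cap P|$ differ by at most $D$.

Proof. Describe $X,Y$ with level $m$ and period $q$, and let $s\ge\max(m,q)$. By (1), both $|X^t|$ and $|Y^t|$ are constant modulo $\mu_s/q$ for $t\ge s$. Hence $\mu_s/q$ divides $|X^s|-|Y^s|$. Since $\mu_s/q>|I_s|$, this difference is 0.

For an infinite piece $I(\tau)$ of level $m$, let $a_\tau$ be the number of residues listed for $X$ minus the number listed for $Y$. Then $|a_\tau|\le q$ and, as $s$ grows,
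$$\sum_\tau a_\tau|I_s(\tau)|=q(|X^s|-|Y^s|)+O(1)=O(1).$$
Suppose that some $a_\tau$ is not 0. Among the blocks in the sets $I_s(\tau)$ with $a_\tau\ne0$, consider the one whose length $\ell$ was chosen last. It belongs to a string of length $s$. By (2) we have $\ell>s$, and the other blocks have total length below $\ell/s$. So the sum has absolute value at least $\ell(1-q/s)$, which is unbounded, a contradiction.

Thus all $a_\tau$ vanish. Each $I_s(\tau)$ then contributes a bounded amount to $|X^s\cap P|-|Y^s\cap P|$. q.e.d.

We now turn to expansions. In Lemmas 6 to 9, $\mathfrak A^+$ is an arbitrary expansion of $\mathfrak A$.

**Definition 3** An interval $J$ is *small* in $\mathfrak A^+$ if every $\mathfrak A^+$-definable partial function from words on $J$ to points of $I$ has a coded range.

Finite intervals are small, and so are subintervals of small intervals. Let $J$ be small. Every $\mathfrak A^+$-definable subset of a range as in Definition 3 is again such a range, hence coded. This applies in particular to subsets of $J$. So, by (3), we may use induction along $J$ for $\mathfrak A^+$-definable properties.

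For example, let $U$ be a nonempty $\mathfrak A^+$-definable set of words on $J$. Induction on $j$ shows that the restrictions of its members to $J_{\le j}$ include a lexicographically least one. Hence $U$ has a least member.

**Lemma 6** Let $J$ be small, and let $\pi$ be an $\mathfrak A^+$-definable injection from a set $X\subseteq J$ into $I$. Then there is a $D$ with the following property. If $\pi$ moves no point from outside an interval $P$ into $P$, then it moves at most $D$ points out of $P$.

Proof. The sets $X$ and $Y=\pi(X)$ are coded. Let $Z\subseteq X$ be coded, and fix $r$. For $j\in J$ both $Z_{\le j}$ and $\pi(Z_{\le j})$ are coded. By induction on $j$, they satisfy the formula for congruence modulo $r$, since at each step both gain one point or neither does. Thus Lemma 5 applies to $Z$ and $\pi(Z)$. Let $D$ be its constant for $X$ and $Y$.

For $P$ as in the statement, $\pi(X\cap P)$ is the disjoint union of $Y\cap P$ and $O=\pi(X\cap P)\setminus P$. For almost all $s$ we therefore have
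$$|O^s|=|(X\cap P)^s|-|(Y\cap P)^s|\le D.$$
Hence $|O|\le D$. q.e.d.

**Lemma 7** Let $J$ be small. Every $\mathfrak A^+$-definable partial function $g$ from words on $J$ to words on $I\setminus J$ has a finite range.

Proof. Suppose not. By (6), $B=\Delta(\operatorname{range}g)$ is an infinite subset of $I\setminus J$. It is the range of the function sending $(u,u')$ to the first difference of $g(u)$ and $g(u')$. So all its $\mathfrak A^+$-definable subsets are coded. For $b\in B$ let $p(b)$ be the least pair sent to $b$. Since $p$ is injective, $A=\Delta(\operatorname{range}p)$ is an infinite subset of $J$.

To $a\in A$ assign the least pair $(b,b')\in B^2$ such that $p(b)$ and $p(b')$ first differ at $a$, minimizing first $b$ and then $b'$. This assignment is injective. So one of its two coordinates is a definable function from $A$ to $B$ with infinite range. Restrict this function to the least preimage of each value. We obtain a definable injection that moves infinitely many points out of $J$ and none into $J$, contrary to Lemma 6. q.e.d.

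The next lemma is the central property of $\mathfrak A$.

**Lemma 8** Let $J$ be small. Every $\mathfrak A^+$-definable set $U$ of words on $J$ is $\mathfrak A$-definable.

Proof. For $j\in J$, call a word on $J_{\le j}$ *$j$-least* if it is the least member of its $j$-equivalence class. Every class contains such a word.

*Step 1: The assertion holds if $U$ has finite width.* At each $j$, number the classes in the order of their least words. Let $T_{r,a,r'}$ be the set of those $j\in J$ at which the letter $a$ leads from the $r$-th class before $j$ to the $r'$-th class at $j$. Before the first point there is just one class. These finitely many sets are $\mathfrak A^+$-definable, hence coded.

A *run* on $u$ is a labelling of $J$ with class numbers, given by coded sets, that obeys these transitions. The true classes of the prefixes of $u$ form a run, because $J$ is small. By induction there is no other run. So $u\in U$ iff some run on $u$ ends in a class contained in $U$. This is a definition in $\mathfrak A$ with the sets $T_{r,a,r'}$ and $J$ as parameters.

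*Step 2: For each $j\in J$ there are finitely many classes.* This is clear at the last point. For other $j$, assign to each inequivalent pair of words on $J_{\le j}$ the least word on $J_{>j}$ that separates them. By Lemma 7, applied to $J_{\le j}$, only finitely many words are assigned. They separate all classes.

*Step 3: The number of classes is bounded.* Let $A_j$ be the set of first differences of $j$-least words. It is finite by Step 2. If $j'\le j$, the restriction of a $j$-least word to $J_{\le j'}$ is $j'$-least, since a smaller equivalent prefix could be substituted for it. Hence $i\in A_j$ implies $i\in A_{j'}$ whenever $i\le j'\le j$. For $i\in A_i$, let $\lambda(i)$ be the last $j$ with $i\in A_j$. Then
$$A_j=\{i\in\operatorname{dom}\lambda : i\le j\le\lambda(i)\}.$$

Restrict $\lambda$ to the least preimage of each value. The resulting injection moves no point into an initial interval of $I$ from outside. By Lemma 6 there is a $D$ such that, for every $j$, the function $\lambda$ takes at most $D$ values above $j$ on arguments up to $j$.

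Regard the graph of $\lambda$ as the set of words $(\{i\},\{\lambda(i)\})$. A prefix of such a word contains no mark, both marks, or only the first mark. In the last case its class is determined by one of at most $D$ pending values. All other prefixes form one class. So the graph has width at most $D+3$, and by Step 1 it is $\mathfrak A$-definable.

Therefore the $A_j$ form an $\mathfrak A$-definable family of finite sets. By Lemma 4(b) their sizes are bounded. By (6), $U$ has finite width, and Step 1 applies. q.e.d.

Let $G$ be a set of words on $I$, and let $W$ be coded. A *$W$-section* of $G$ is a set $\{u\text{ on }W: uv\in G\}$, where $v$ is a word on $I\setminus W$.

**Lemma 9** Let $G$ be $\mathfrak A^+$-definable, and let $J$ be a small interval disjoint from $W$. Suppose that all $W$-sections of $G$ are $\mathfrak A$-definable. Then so are all $(W\cup J)$-sections. If, moreover, the widths of the $W$-sections are bounded, then so are those of the $(W\cup J)$-sections.

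Proof. Let $U$ be a $(W\cup J)$-section. For a word $u$ on $J$, the set $U_u=\{v\text{ on }W:uv\in U\}$ is a $W$-section. If $U_u\ne U_{u'}$, then by (4) there is a least word belonging to exactly one of them. By Lemma 7 only finitely many words arise in this way. So the equivalence relation $U_u=U_{u'}$ has finitely many classes $C_1,\dots,C_r$. They are $\mathfrak A$-definable by Lemma 8, and
$$U=(C_1\times V_1)\cup\dots\cup(C_r\times V_r)$$
for certain $W$-sections $V_l$. This proves the first assertion.

For the second we use the following observation. Consider an $\mathfrak A^+$-definable family of equivalence relations, each on the words on an initial interval of $J$, and each with finitely many classes. Then the numbers of classes are bounded. To see this, take for each relation the set of first differences of its least representatives. These are finite subsets of $J$. Their family is $\mathfrak A$-definable by Lemma 8, so Lemma 4(b) and (6) give the bound.

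The observation bounds $r$ independently of $U$. By (5) it also applies to the $j$-equivalences of the sets $C_l$, taken for all $U$, all $l$ and all $j\in J$. Cuts outside $J$ give at most two classes. So there is a common bound $w$ on the widths of all $C_l$ and $V_l$. At any cut, the class of a prefix for $U$ is determined by its classes for the $C_l$ and $V_l$. Hence $U$ has width at most $w^{2r}$. q.e.d.

We come to learning. By Lemma 4, equality of coded sets is decidable from their descriptions. We list the coded sets effectively without repetition and thereby identify the universe of $\mathfrak A$ with $\mathbb N$.

Let $E(X,Y)$ hold if either $Y$ is not a singleton and $X\subseteq Y$, or both are singletons and $X\prec Y$. The singletons are exactly the $Y$ with $\neg E(Y,Y)$. A point $i$ belongs to $Y$ iff $i=Y$, or $E(Y,Y)$ and $E(i,Y)$. So $E$ and the pair $\subseteq,\prec$ are definable from each other, and **the language $[E]$ is decidable**.

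Fix $f\in\mathcal R$ and put $\mathfrak A^+=(\mathfrak A,f)$. A *region* of level $m$ is a union of pieces of level $m$, given by a subset of $N_m$.

**Definition 4** A *gauge* for $f$ is a function $c$ from regions to $\mathbb N\cup\{\infty\}$ such that

(i) $c(\emptyset)<\infty$ and $c(I)=\infty$;

(ii) if $c(W)<\infty$ and $J$ is a small piece disjoint from $W$, then $c(W\cup J)<\infty$;

(iii) from $W$ and $\theta\in\mathbb N$ one can compute a query expressing $c(W)\le\theta$;

(iv) the relation $c(W)\ge\theta$ is recursively enumerable relative to $f$.

**Lemma 10** From the algorithms in (iii) and (iv) for a gauge, one can compute, uniformly with oracle $Th(f)$, a total function $T$ with the following property. For every partial recursive $g$ we have $g(x)<T(x)$ for almost all $x$ in the domain of $g$.

Proof. Let $c_t(W)$ be the largest $\theta$ for which $c(W)\ge\theta$ has been enumerated within $t$ steps, or 0 if there is none. Since $f$ is recursive, $c_t(W)$ is a recursive function of $t$ and $W$.

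Given $m$, search for a number $\theta$ and a set $\mathcal N$ of pieces of level $m$. Each member of $\mathcal N$ must come with the definition of a function showing that it is not small. We require $c(\emptyset)\le\theta$ and, for all regions $W$ and all pieces $J\notin\mathcal N$ of level $m$,

(7) $c(W)\le\theta$ implies $c(W\cup J)\le\theta$.

Each candidate is checked by finitely many queries. The search succeeds: by (ii), we may take all pieces that are not small, together with the largest finite value of $c$ on level $m$.

Next determine by queries the regions of level $m$ with $c(W)>\theta$. Let $b(m)$ be the least $t$ such that $c_t(W)>\theta$ for all of them. Then $b$ is total and computable from $Th(f)$. For $t\ge b(m)$ and all regions of level $m$ we have

(8) $c_t(W)>\theta$ iff $c(W)>\theta$.

We now define a recursive function $S(m,t)\in N_m$ that names an infinite piece whenever $t\ge b(m)$. It cannot use $\theta$, so it has to serve all possible thresholds at once.

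If $c_t(I)\le c_t(\emptyset)$, let $S(m,t)$ be the first member of $N_m$. Otherwise put $W_{c_t(I)}=I$. For $r=c_t(I)-1,\dots,c_t(\emptyset)$, in this order, choose a region $W_r\subseteq W_{r+1}$ of level $m$ that is minimal under inclusion subject to $c_t(W_r)>r$. The last of these regions is not empty. Let $S(m,t)$ name its first piece $J$. Then $J$ is contained in every $W_r$.

Suppose that $t\ge b(m)$. By (i) and (8) we have $c_t(\emptyset)\le\theta<c_t(I)$, so $W_\theta$ is one of the chosen regions. Its minimality and (8) give
$$c(W_\theta\setminus J)\le\theta<c(W_\theta).$$
By (7), $J\in\mathcal N$. Thus $J$ is not small, and in particular it is infinite.

Finally, take a recursive function $k$ with $\varphi_{k(a,x)}(y)=\varphi_a(\langle x,y\rangle)$, and put
$$T(x)=\max_{a\le x}\,b(k(a,x)+2).$$
Given $g$, choose $a$ with $\varphi_a(\langle x,y\rangle)=S(y+2,g(x))$. Let $x\ge a$ be in the domain of $g$, and write $k=k(a,x)$. Then $\varphi_k(k)=S(k+2,g(x))\in N_{k+2}$. By Lemma 3 this names a finite piece. Hence $g(x)<b(k+2)\le T(x)$. q.e.d.

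The index $a$ depends on a program for $f$, but the computation of $T$ does not use it.

It remains to find a gauge. The graph $G$ of $f$ is a set of words on $I$ over $\{0,1\}^2$. Exactly one of the following cases occurs.

*Case A:* $G$ is $\mathfrak A$-definable.

*Case B:* For some region $W_0$, some $W_0$-section $U$ of $G$ has finite width and is not $\mathfrak A$-definable.

*Case C:* Neither A nor B holds.

**Lemma 11** In Case B there is a gauge whose algorithms can be found from $W_0$ and the word determining $U$. In Case C there is a gauge whose algorithms do not depend on $f$.

Proof. In Case C, let $c(W)$ be the supremum of the widths of the $W$-sections of $G$. Then $c(\emptyset)=1$. Also $c(I)=\infty$, since otherwise A or B would hold. If $c(W)$ is finite, then all $W$-sections are $\mathfrak A$-definable, because B fails. So Lemma 9 yields (ii).

The inequality $c(W)>\theta$ says that there are a section, a cut, $\theta+1$ prefixes, and a separating suffix for each pair of them. This is a query, and a witness can be checked from finitely many values of $f$. Thus (iii) and (iv) hold.

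In Case B, let $G'$ be the set of words on $I$ whose restriction to $W_0$ lies in $U$. It has finite width and is not $\mathfrak A$-definable. Let $V_0,V_1,\dots$ be an effective list of all $\mathfrak A$-definable sets of pairs of coded sets. They are uniformly recursive by Lemma 4. Let $c(W)$ be the least $\theta$ such that every $W$-section of $G'$ occurs among $V_0,\dots,V_\theta$, and $\infty$ if there is no such $\theta$.

Properties (i) and (iii) are immediate. The inequality $c(W)>\theta$ is witnessed by one section and $\theta+1$ disagreements, which gives (iv).

For (ii), Lemma 9 shows that all $(W\cup J)$-sections of $G'$ are $\mathfrak A$-definable. It suffices to see that there are only finitely many of them. The complement of $W\cup J$ is a finite disjoint union of intervals $P$. A word on $P$ induces a map from the prefix classes of $G'$ just before $P$ to those at the end of $P$. There are finitely many such maps. Words inducing the same map can be interchanged without affecting membership in $G'$. So a section is determined by one map for each $P$. q.e.d.

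**Proof of Theorem 2.** If $f$ is not definable, Lemmas 10 and 11 give a function $T\le_T Th(f)$ with $\Phi_x(x)<T(x)$ for almost all $x\in K$. q.e.d.

**Proof of Theorem 1.** The QIM runs three processes in parallel.

1. It searches for an $\mathfrak A$-definition of $G$, testing each candidate by a query. If it finds one, it outputs forever a program that computes $f$ from this definition and the decision procedure of Lemma 4. This happens exactly in Case A.

2. It searches for a section $U$ of $G$ on a region, a finite bound on the width of $U$, and a definition in $(\mathfrak A,U)$ of a subset of $I$ that is not coded. Each candidate is tested by queries.

3. It computes $T(0),T(1),\dots$ by Lemma 10, using the algorithms of Case C. In the other cases this computation need not terminate.

The second search succeeds exactly in Case B. Indeed, by (3), a section found in this way is not $\mathfrak A$-definable. Conversely, if all subsets of $I$ definable in $(\mathfrak A,U)$ are coded, then $I$ is small in $(\mathfrak A,U)$, and $U$ is $\mathfrak A$-definable by Lemma 8. When the search succeeds, the machine stops both searches and restarts the third process with the gauge belonging to $U$.

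Thus, outside Case A, the third process produces a function $T$ as in Lemma 10 after at most one restart. Whenever $T(0),\dots,T(n)$ have been obtained, the machine finds the least pair $\langle e,z\rangle$ such that
$$\Phi_e(x)\le\max(z,T(x))\quad\text{and}\quad\varphi_e(x)=f(x)\qquad\text{for all }x\le n,$$
and outputs $e$. Since $T$ dominates the running time of any program for $f$, some pair satisfies this condition for all $n$. The least such pair contains a program for $f$, and every smaller pair is eventually rejected. So the machine identifies $f$.

It remains to bound the number of quantifier blocks. Call a family of formulas *shallow* if its members have prenex forms with a common bound on this number. By the theorem quoted in Section 2 and Lemma 4, every formula of $\mathfrak A$ is effectively equivalent to the statement that a certain finite automaton has an accepting run. So these formulas may be taken from a shallow family. The same then holds for the queries of the first process, for bounds on widths, and for the queries in (iii).

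Now consider the uses of smallness when Lemmas 8 and 9 are applied to $G$, to its sections, or to the sets $G'$. Each use concerns a function defined by one of finitely many formula schemes with parameters. Two kinds of subformulas vary within these schemes.

- The congruences in Lemma 6 are formulas of $\mathfrak A$.
- The statements "$u$ lies in the $r$-th class at $j$" in Lemma 8 say that there are $j$-least words $u_1<\dots<u_r$, that every $j$-least word up to $u_r$ is among them, and that $u$ is $j$-equivalent to $u_r$.

Both families are shallow. Hence there is a $d_0$ such that these applications need smallness only for definitions with at most $d_0$ blocks. We may therefore read "small" in this restricted sense in (ii), and confine the searches in Lemma 10 and in the second process to such definitions. All queries then belong to one shallow family. q.e.d.

Theorem 1 should be compared with Theorems 7, 8 and 10 of Kinber/Zeugmann [14], which separate inference with anomalies and behaviorally correct inference from inference via queries.

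**Corollary 12** There are a decidable language $L$ and a number $d$ such that $EX^*\subseteq BC\subset Q_dEX[L]$. For this language, neither anomalies, nor teams, nor further blocks of quantifiers enlarge $Q_dEX[L]$.

Proof. By Theorem 1, $Q_dEX[E]$ contains every subclass of $\mathcal R$. Moreover, $EX^*\subseteq BC$ and $\mathcal R\notin BC$ (cf. [6]). q.e.d.

## 4. CONCLUSIONS

Decidability of a query language does not by itself limit what can be learned in the limit. The language $[E]$ gives no noncomputable information on its own. Together with any recursive function that it cannot define, it yields the halting problem, and uniformly enough for a single learner. Hence the negative results of [9, 12] cannot be extended to all decidable languages.

Two problems remain open. First, we have not determined the least possible $d$ in Theorem 1. Second, the usual order of $\mathbb N$ is not definable from $E$. Otherwise finiteness of pieces would be decidable, and one could compute an infinite piece on each level, contrary to Lemma 3. We do not know whether a decidable language containing $<$ can learn $\mathcal R$.

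## SUMMARY

| Language $L$ | Decidable | $\mathcal R\in QEX[L]$ | Source |
|---|---|---|---|
| $[+,\times]$ | no | yes | [13] |
| $[+,<]$ | yes | no | [12] |
| $[+,<,POW_a]$ | yes | no | [9] |
| $[E]$ | yes | yes | Theorem 1 |

Here $POW_a$ is the predicate for the powers of $a$.
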